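# Sharp limits of sparsity in time for parabolic optimal control with measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how sparse in time the optimal space-time measure control of the heat equation can be, for a tracking term in $L^q$ with $1<q\le2$ and $q<1+2/d$. Let the desired state lie in $W^{s,q}(I;L^q(\Omega))$ with $1/q<s\le 2/q$. Then every set of times in the open control interval that carries control mass has Hausdorff dimension at least $sq-1$. For $s<2/q$ an example attains this bound, while for $s=2/q$ the control is absolutely continuous in time on that interval. For the variational discretization of Herberg, Hinze and Schumacher on equidistant time grids, a fixed mass away from the ends of the control interval occupies at least $c\,\tau^{1-sq}$ time levels. This needs no coupling of $\tau$ and $h$. It assumes discrete maximal regularity, which is known, for instance, on quasi-uniform meshes of convex polygons and polyhedra. On quasi-uniform meshes, grid dependent desired states of bounded norm attain this order.

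## 1 Introduction

Our subject is the problem
$$
\min_{(u_0,u)\in\mathcal M(\bar\Omega_c)\times\mathcal M(\bar Q_c)}\ \tfrac1q\|y-y_d\|_{L^q(Q)}^q+\alpha\|u\|_{\mathcal M(\bar Q_c)}+\beta\|u_0\|_{\mathcal M(\bar\Omega_c)},\tag{$P$}
$$
subject to
$$
\partial_ty-\Delta y=u\ \text{ in }Q=\Omega\times I,\qquad y(0)=u_0,\qquad y=0\ \text{ on }\partial\Omega\times I .
$$
Here $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain, $I=(0,T)$, and $\alpha,\beta>0$. The control domain is $Q_c=\Omega_c\times I_c$, with a subdomain $\Omega_c\subset\subset\Omega$ and an open interval $I_c\subset\subset I$. Throughout, $q\in(1,2]$, $q<1+2/d$ and $p=q/(q-1)$.

The problem is due to Casas and Kunisch [3], whose discrete controls are piecewise constant in time. Herberg, Hinze and Schumacher [9] proposed a variational discretization $(P_\sigma)$, $\sigma=(\tau,h)$, whose optimal control has the form
$$
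\bar u_\sigma=\sum_{j,k}\bar u_{j,k}\,\delta_{x_j}\otimes\delta_{t_k}.
$$
Its advantage over [3] is sparsity in time. In [9] this is motivated by a genericity heuristic and illustrated with desired states that contain a heat kernel. We determine how much sparsity in time is possible for a given time regularity of $y_d$.

Let $X^s:=W^{s,q}(I;L^q(\Omega))=L^q(\Omega;W^{s,q}(I))$. If $(\bar u_0,\bar u)$ solves $(P)$, we put
$$
\nu(A):=|\bar u|(\bar\Omega_c\times A)
$$
and call the points of $\operatorname{supp}\nu$ *active times*.

**Theorem 1.** *Let $1/q<s\le2/q$.*

1. *If $y_d\in X^s$, then for every open interval $I'\subset\subset I_c$,*
$$
\int_{I'}\nu\big((t,t+\eta]\big)^2\,dt\le C\eta^{sq}\qquad\text{for all }\eta>0.\tag{1}
$$
*Every Borel set $A\subset I_c$ with $\nu(A)>0$ has Hausdorff dimension at least $sq-1$. If $s=2/q$, then $\nu|_{I_c}$ has a density in $L^2_{\rm loc}(I_c)$.*
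2. *If $s<2/q$, there is $y_d\in X^s$ whose active times form a nonempty compact subset of $I_c$ of Hausdorff dimension exactly $sq-1$.*

For the exponent $q=4/3$ used in the computations of [9], one time derivative of $y_d$ still allows dimension $1/3$. Exactly $3/2$ derivatives are needed to exclude controls that are singular in time on $I_c$.

On the discrete level we put $\nu_k:=\sum_j|\bar u_{j,k}|$ and call the level $t_k$ *active* if $\nu_k>0$.

**Theorem 2.** *Let $1/q<s\le2/q$, let $I'\subset\subset I_c$ be a nonempty open interval, and let the time grids be equidistant.*

1. *Suppose that discrete maximal regularity (Assumption 6) holds, and let $y_d\in X^s$. Then $\sum_{t_k\in I'}\nu_k^2\le C\tau^{sq-1}$, and hence*
$$
\#\{k:\ t_k\in I',\ \nu_k>0\}\ \ge\ C^{-1}\Big(\sum_{t_k\in I'}\nu_k\Big)^2\,\tau^{1-sq}.
$$
*The constant is independent of $\sigma$ and depends on $y_d$ only through a bound for $\|y_d\|_{X^s}$.*
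2. *Suppose that the spatial meshes are quasi-uniform. There is a constant $C$ such that for every sufficiently fine grid some $y_d$ with $\|y_d\|_{X^s}\le C$ yields a control $\bar u_\sigma$ of norm one with at most $\lceil\tau^{1-sq}\rceil$ active levels, all in $I'$.*

We turn to related work. For elliptic problems, Pieper and Vexler [15] showed that bounded desired states exclude Dirac controls. In [2] the absolute continuity in time is imposed through the control space $L^2(I;\mathcal M(\Omega))$. Gong and Liang [7] derive support conditions and error estimates for controls in $\mathcal M(\bar I_c;L^2)$. The control $\bar u$ is also the multiplier of the state constraint in the predual problem of [9]. Regularity of such multipliers was studied by Hager [8] for ordinary differential equations and by Christof and Vexler [4] for parabolic ones. We know of no earlier lower bound for the dimension of the active times of $(P)$, or for the number of active levels of $(P_\sigma)$.

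Several of our tools are borrowed. We use difference quotients in a variational inequality as Frehse [6] does. The fractional integration by parts in Lemma 4 follows Brasco and Santambrogio [1], whose threshold $(p-2)/p$ for the $p$-Laplacian equals $2/q-1$. Lemma 3 is a discrete form of an inequality of Mironescu [13], proved with a maximal function argument as in Nguyen [14]. Generating $y_d$ from a prescribed control and adjoint is taken from [9, Section 5].

Section 2 proves the lower bound for $(P)$ through a lemma that also covers $(P_\sigma)$. Section 3 applies this lemma to the discrete problem. Section 4 contains the two constructions.

## 2 Continuous optimality system

### 2.1 State Equation

Let $L:=-\partial_t-\Delta$ and
$$
W:=\{w\in H^1(I;L^2(\Omega))\cap L^2(I;H_0^1(\Omega)):\ w(T)=0,\ Lw\in L^p(Q)\},
$$
with norm $\|Lw\|_{L^p(Q)}$. By interior regularity, $W$ maps continuously into $C(\bar\Omega_c\times\bar I)$. The state $y\in L^q(Q)$ is defined by
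$$
\int_Qy\,Lw=\int_{\bar Q_c} w\,du+\int_{\bar\Omega_c} w(0)\,du_0\qquad\text{for all }w\in W.\tag{2}
$$
We write $y=Su$ if $u_0=0$. Maximal regularity [11] gives $\|\partial_tw\|_{L^p(Q)}\le C\|Lw\|_{L^p(Q)}$ on $W$.

Put $\phi(a):=|a|^{q-1}\operatorname{sgn}a$ and $\psi(a):=\phi^{-1}(a)=|a|^{p-1}\operatorname{sgn}a$. Problem $(P)$ has a unique solution. It is characterized by the existence of an adjoint $\bar w\in W$ with
$$
L\bar w=\phi(\bar y-y_d),\qquad|\bar w|\le\alpha\ \text{ on }\bar Q_c,\qquad\bar w\,\bar u=-\alpha|\bar u|,\tag{3}
$$
together with $|\bar w(0)|\le\beta$ on $\bar\Omega_c$ and $\bar w(0)\bar u_0=-\beta|\bar u_0|$. See [9, Theorem 6 and Lemma 7], whose proofs need no boundary regularity when the state is defined by (2). Comparison with the zero control gives $\|\bar y\|_{L^q(Q)}\le2\|y_d\|_{L^q(Q)}$ and bounds the mass of $\nu$.

### 2.2 Regularity in Time

We extend $y_d$ boundedly to an element of $L^q(\Omega;W^{s,q}(\mathbb R))$ that vanishes for $t\notin(-1,T+1)$. States and adjoints are extended by zero. The norms $\|\cdot\|_q,\|\cdot\|_p,\|\cdot\|_2$ and the pairing $\langle\cdot,\cdot\rangle$ refer to $\Omega\times\mathbb R$, and $(\cdot,\cdot)$ refers to $\Omega$. We write
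$$
D_\eta f(t):=f(t+\eta)-f(t),\qquad \eta_j:=2^j\eta .
$$

Let $1/q<s\le2/q$. We use the following standard bounds [16] for $f\in L^q(\Omega;W^{s,q}(\mathbb R))$:
$$
\|f\|_{L^\infty(\mathbb R;L^q(\Omega))}\le C,\qquad\|D_\eta f\|_{L^2(\mathbb R;L^q(\Omega))}\le C\eta^{sq/2},\qquad\|D_\eta^2f\|_q\le C\eta^s.\tag{4}
$$
For $q<2$, the second follows from Minkowski's inequality and $W^{s,q}\subset B^{s-1/q+1/2}_{2,\infty}$, since $s-1/q+1/2>sq/2$. For $\eta\le1$ it implies $\|D_\eta y_d\|_q\le C\eta^{sq/2}$. Because $W^{2/q,q}=B^{2/q}_{q,q}$, we also have
$$
\sum_{j\ge0}4^{-j}\|D^2_{\eta_j}f\|_q^q\le C\eta^2\qquad\text{if }s=2/q.\tag{5}
$$
Finally, for each $\kappa>0$ and all real $a\ne b$,
$$
\big||a|^\kappa\operatorname{sgn}a-|b|^\kappa\operatorname{sgn}b\big|\simeq(|a|+|b|)^{\kappa-1}|a-b|,\tag{6}
$$
with constants depending only on $\kappa$.

Let $f\in L^q(\Omega\times\mathbb R)$ and $G\in L^p(\Omega\times\mathbb R)$. Translation invariance gives
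$$
\langle D_{2\eta}f,D_{2\eta}G\rangle+\langle D_\eta^2f,D_\eta^2G\rangle=4\langle D_\eta f,D_\eta G\rangle .
$$
Iterating this identity, we obtain
$$
\langle D_\eta f,D_\eta G\rangle=\sum_{j\ge0}4^{-j-1}\langle D^2_{\eta_j}f,D^2_{\eta_j}G\rangle.\tag{7}
$$
Only multiples of $\eta$ occur here, so the formula can be used on a grid.

**Lemma 3.** *Let $G\in L^p(\Omega\times\mathbb R)$ and $H=|G|^{p/2}\operatorname{sgn}G$. Then*
$$
\sum_{j\ge0}4^{-j}\|D^2_{\eta_j}G\|_p^p\le C_p\|D_\eta H\|_2^2 .
$$

*Proof.* For $p=2$ this is (7) with $f=G$. Let $p>2$. For $\lambda>0$ put
$$
G_\lambda:=(|G|-\lambda)_+\operatorname{sgn}G,\qquad M_\lambda(x,t):=\sup_{n\ge1}\frac1n\sum_{i=0}^{n-1}|D_\eta G_\lambda(x,t+i\eta)|.
$$
Where $|D_{\eta_j}G|>3\lambda$, we have $\lambda<|D_{\eta_j}G_\lambda|\le2^jM_\lambda$. Summing a geometric series and using the maximal inequality on $\ell^2(\mathbb Z)$, we find
$$
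\sum_j4^{-j}\big|\{|D_{\eta_j}G|>3\lambda\}\big|\le\tfrac43\lambda^{-2}\|M_\lambda\|_2^2\le C\lambda^{-2}\|D_\eta G_\lambda\|_2^2 .
$$
Moreover $|D_\eta G_\lambda|\le|D_\eta G|$, and $D_\eta G_\lambda=0$ where $\lambda\ge|G|+|G(\cdot+\eta)|$. We multiply by $\lambda^{p-1}$ and integrate in $\lambda$. By (6),
$$
\sum_j4^{-j}\|D_{\eta_j}G\|_p^p\le C\int\big(|G|+|G(\cdot+\eta)|\big)^{p-2}|D_\eta G|^2\le C\|D_\eta H\|_2^2 .
$$
The claim follows from $\|D^2_{\eta_j}G\|_p\le2\|D_{\eta_j}G\|_p$. ∎

Fix open intervals $I'\subset\subset I''\subset\subset I_c$ and $\zeta_0\in C_c^\infty(I_c)$ with $0\le\zeta_0\le1$ and $\zeta_0=1$ on $I''$. Put $\zeta:=\zeta_0^p$. Choose $\eta_*\in(0,1)$ such that $4\eta_*$ is smaller than both $\operatorname{dist}(I',\partial I'')$ and $\operatorname{dist}(\operatorname{supp}\zeta,\partial I_c)$.

In the next lemma, $\tau=0$ stands for the continuous problem, and then every $\eta>0$ is called *admissible*. For $\tau>0$ the admissible shifts are $\eta\in2\tau\mathbb N$, and we write $t_k=k\tau$ and $I_k=(t_{k-1},t_k]$.

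**Lemma 4.** *Let $1/q<s\le2/q$ and $0\le\tau\le\eta_*/2$. Suppose that*
$$
\|y\|_{L^q(Q)}+\|y_d\|_{X^s}+\|z\|_{L^\infty(I;L^p(\Omega))}\le C_0,
$$
*where $y$ is constant in time on each $I_k$ if $\tau>0$. Put $g:=\phi(y-y_d)$ and $m(t):=(y(t),z(t))$, and let $\nu$ be a nonnegative measure on $I$. Assume that for all admissible $\eta\le\eta_*$:*

- (a) $\|D_\eta z\|_{L^p(Q)}\le C_0\eta$;
- (b) $\langle\zeta^2D_\eta y,D_\eta g\rangle\le C_0\eta\,(\|\zeta D_\eta y\|_q+\eta)$;
- (c) $\alpha\,\nu((t,t+\eta])\le|D_\eta m(t)|+\int_{t-\eta}^{t+2\eta}|(y,g)|\,dt'$ *for almost every $t\in I'$.*

*Then (1) holds for these $\eta$. The constant is independent of $\tau$ and depends on $y,y_d,z$ only through $C_0$.*

*Proof.* Put $r:=y-y_d$ and $v:=|r|^{q/2}\operatorname{sgn}r$. The functions $a:=\zeta^{2/q}$ and $b:=\zeta^{2/p}$ are of class $C^2$, and $ab=\zeta^2$. Define
$$
f:=ay_d,\qquad G:=bg,\qquad H:=\zeta v=|G|^{p/2}\operatorname{sgn}G .
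$$
The proof has four steps.

**I –** *For every admissible $\eta$,*
$$
\|D_\eta H\|_2^2\le C\eta^{sq}+C|\langle D_\eta f,D_\eta G\rangle|.\tag{8}
$$
Since $\|H\|_2\le C$, we may assume $\eta\le\eta_*$. Write $D=D_\eta$. By (6),
$$
|Dv|^2\le C\,Dr\,Dg,\qquad|Dr|\le C\big(|r|+|r(\cdot+\eta)|\big)^{1-q/2}|Dv|.\tag{9}
$$
Hölder's inequality gives $\|\zeta Dy\|_q\le C\|\zeta Dv\|_2+C\eta^{sq/2}$. We insert this into (b), use $Dr=Dy-Dy_d$, and absorb a term by Young's inequality:
$$
\|\zeta Dv\|_2^2\le C\eta^{sq}+C|\langle aDy_d,bDg\rangle|.
$$
By the product rule for differences,
$$
\langle aDy_d,bDg\rangle=\langle Df,DG\rangle-\langle(Da)\,y_d(\cdot+\eta),DG\rangle-\langle aDy_d,(Db)\,g(\cdot+\eta)\rangle .
$$
In the middle term we move the difference from $G$ to the other factor. The last two terms are then bounded by $C(\eta^2+\eta\|Dy_d\|_q)\le C\eta^{sq}$. Now (8) follows from $\|DH\|_2\le\|\zeta Dv\|_2+C\eta$.

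**II –** *For every admissible $\eta$, we have $\|D_\eta H\|_2^2\le C\eta^{sq}$.*

Let $sq<2$. For fixed admissible $\eta$, the number $M:=\sup_{i\ge0}\eta_i^{-sq}\|D_{\eta_i}H\|_2^2$ is finite. The first term of the sum in Lemma 3 gives $\|D^2_{\eta_i}G\|_p\le C(M\eta_i^{sq})^{1/p}$. Since $s+sq/p=sq$, (4) and (7) yield
$$
|\langle D_{\eta_i}f,D_{\eta_i}G\rangle|\le CM^{1/p}\sum_{j\ge0}4^{-j}\eta_{i+j}^{sq}\le CM^{1/p}\eta_i^{sq}.
$$
By (8), $M\le C+CM^{1/p}$, so $M\le C$.

Let $sq=2$. We apply Hölder's inequality to (7) and use (5) and Lemma 3:
$$
|\langle D_\eta f,D_\eta G\rangle|\le C\eta^{2/q}\|D_\eta H\|_2^{2/p}.
$$
The claim follows from (8) and Young's inequality.

**III –** *We have $\|y(t)\|_{L^q(\Omega)}\le C$ for almost every $t$ within distance $3\eta_*$ of $I'$.*

For fixed $t$ let $A(\eta)^2:=\eta^{-1}\int_t^{t+\eta}\|H(t')\|^2_{L^2(\Omega)}dt'$. By Step II, the corresponding root mean square over $(t+\eta,t+2\eta)$ differs from $A(\eta)$ by at most $C\eta^{(sq-1)/2}$. Hence
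$$
A(\eta)\le A(2\eta)+C\eta^{(sq-1)/2}.
$$
We iterate until the length exceeds one. Because $sq>1$, this gives $A(\eta)\le C$ for all admissible $\eta$.

On $I''$ we have $\|H(t)\|^2_{L^2(\Omega)}=\|r(t)\|^q_{L^q(\Omega)}$, and $y_d(t)$ is bounded in $L^q(\Omega)$ by (4). If $\tau=0$, we let $\eta\to0$. If $\tau>0$, we take $t=t_{k-1}$ and $\eta=2\tau$, and use that $y$ is constant on $I_k$.

**IV –** *Proof of (1).*

By Step III, the integral in (c) is at most $C\eta$. Next,
$$
D_\eta m(t)=(D_\eta y(t),z(t+\eta))+(y(t),D_\eta z(t)).
$$
For almost every $t\in I'$, Step III and (9) therefore give
$$
|D_\eta m(t)|\le C\big(\|D_\eta H(t)\|_{L^2(\Omega)}+\|D_\eta y_d(t)\|_{L^q(\Omega)}+\|D_\eta z(t)\|_{L^p(\Omega)}\big).
$$
By Step II, (4), (a) and $p\ge2$, the right hand side has norm at most $C\eta^{sq/2}$ in $L^2(I')$. ∎

### 2.3 Sparsity Structure

*Proof of Theorem 1, part 1.* We apply Lemma 4 with $\tau=0$, $y=\bar y$ and $z=\bar w$. Maximal regularity gives (a) and the bound on $z$.

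For (b), let $\omega:=\zeta^2D_\eta\bar w$. We test (2) with $\omega(\cdot-\eta)-\omega$ and obtain
$$
\langle D_\eta\bar y,L\omega\rangle=\int\zeta^2(t-\eta)\big(\bar w(t)-\bar w(t-\eta)\big)\,d\bar u+\int\zeta^2(t)\big(\bar w(t)-\bar w(t+\eta)\big)\,d\bar u\le0.\tag{10}
$$
The sign follows from (3), since the shifted points lie in $\bar Q_c$ wherever the cutoffs are nonzero. As $L\omega=\zeta^2D_\eta g-2\zeta\zeta'D_\eta\bar w$, condition (b) follows from (a).

Testing (2) with $\chi\bar w$, $\chi\in C_c^\infty(I_c)$, shows that $\alpha\nu=-m'-(\bar y,g)$ as distributions on $I_c$. This gives (c). Thus (1) holds for $\eta\le\eta_*$, and it is trivial for larger $\eta$.

Let $A\subset I_c$ satisfy $\nu(A)>0$. By inner regularity we may assume that $A$ is compact and contained in $I'$. For small $\eta$, two points of $A$ at distance at most $\eta/2$ both lie in $(t,t+\eta]$ for a set of $t\in I'$ of measure at least $\eta/2$. Hence (1) gives
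$$
(\nu\otimes\nu)\{(t,t')\in A^2:|t-t'|\le\eta/2\}\le C\eta^{sq-1}.
$$
Consequently $\iint_{A^2}|t-t'|^{-\kappa}d\nu\,d\nu<\infty$ for $0<\kappa<sq-1$. The energy criterion [5, Theorem 4.13] yields $\dim_HA\ge sq-1$.

If $sq=2$, the functions $\eta^{-1}\nu((t,t+\eta])$ are bounded in $L^2(I')$. They converge to $\nu$ as distributions, so $\nu|_{I'}\in L^2(I')$. ∎

**Remark 5.** The theorem says nothing about mass at the two end points of $I_c$. However, if $y_d$ does not solve the homogeneous heat equation in $Q_c$, then $\nu(I_c)>0$ for all small $\alpha$.

Indeed, otherwise there are $\alpha_n\to0$ whose optimal states solve that equation in $Q_c$. They are bounded in $L^q$, so a subsequence converges locally uniformly to a solution $y$. Since $|\bar w_n|\le\alpha_n$, we have $\phi(\bar y_n-y_d)=L\bar w_n\to0$ as distributions on $Q_c$. This forces $y_d=y$ there.

## 3 Variational Discretization

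Let $Y_h\subset H^1_0(\Omega)$ be the space of continuous piecewise linear functions on a simplicial mesh of $\Omega_h\subset\Omega$, extended by zero. We assume $\bar\Omega_c\subset\Omega_h$. We denote the nodal basis by $e_{x_j}$, the $L^2$-projection by $P_h$, and the discrete Laplacian by $\Delta_h$. Let $\tau=T/N_\tau$.

The state space $\mathcal Y_\sigma$ consists of the $Y_h$-valued functions that are constant on each $I_k$, and $P_\sigma$ is the $L^2$-projection onto it. The test space $\mathcal W_\sigma$ consists of the continuous $Y_h$-valued functions that are linear on each $I_k$ and vanish at $T$. A tilde denotes the mean in time over each $I_k$. With
$$
L_\sigma w:=-\partial_tw-\Delta_h\tilde w,
$$
the discrete state equation of [9] is (2) with $y\in\mathcal Y_\sigma$ and with $L,W$ replaced by $L_\sigma,\mathcal W_\sigma$.

Problem $(P_\sigma)$ is $(P)$ with this state equation. As in [9, Theorem 11], $(\bar u_{0,h},\bar u_\sigma)$ denotes its unique solution among controls supported on grid points. It is characterized by the conditions of Section 2.1, imposed at the grid points, for the adjoint $\bar w_\sigma\in\mathcal W_\sigma$ given by $L_\sigma\bar w_\sigma=P_\sigma\phi(\bar y_\sigma-y_d)$.

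**Assumption 6.** *There is a constant $C$, independent of $\sigma$, such that $w\in\mathcal W_\sigma$, $g\in L^p(Q)$ and $L_\sigma w=P_\sigma g$ imply*
$$
\|\partial_tw\|_{L^p(Q)}+\|\Delta_h\tilde w\|_{L^p(Q)}\le C\|g\|_{L^p(Q)}.
$$

For $q=2$ this holds on every mesh, as one sees by testing with $\partial_tw$. In general, $L_\sigma$ is the implicit midpoint rule, which inherits maximal $L^p$-regularity from $\Delta_h$ uniformly in $\tau$ and $h$ [10, Theorem 5.1 and Section 6]. On quasi-uniform meshes $P_\sigma$ is bounded in $L^p$. Hence the assumption holds for all $q$ in the following two cases, in which $\Delta_h$ has maximal regularity uniformly in $h$.

- The meshes are quasi-uniform and $\Omega$ is a convex polygon or polyhedron, $d\in\{2,3\}$ [12].
- The meshes are equidistant and $d=1$, as in the experiments of [9]. After odd reflection, the Marcinkiewicz multiplier theorem applies to the symbol $i\omega/(i\omega+\lambda_h(\xi))$, where $\lambda_h(\xi)=6h^{-2}(1-\cos\xi)/(2+\cos\xi)$.

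*Proof of Theorem 2, part 1.* Comparison with the zero control bounds $\|\bar y_\sigma\|_{L^q(Q)}$ and $\sum_k\nu_k$, so we may assume that $\tau$ is small. Write $y=\bar y_\sigma$, $w=\bar w_\sigma$ and $g=\phi(y-y_d)$.

For a continuous piecewise linear function $\chi$ of time, let $\chi\diamond w\in\mathcal W_\sigma$ have the values $\chi(t_k)w(t_k)$. A computation on each $I_k$ gives
$$
L_\sigma(\chi\diamond w)=\tilde\chi\,L_\sigma w-\chi'z,\qquad z:=\tilde w+\tfrac{\tau^2}4\Delta_h\partial_tw.\tag{11}
$$
We apply Lemma 4 with this $z$ and with $\nu=\sum_k\nu_k\delta_{t_k}$.

**I –** *Condition (a).* Let $z_k,\tilde w_k$ be the values on $I_k$, which are zero for $k>N_\tau$. Since $w(t_{k+1})-w(t_{k-1})=2(\tilde w_{k+1}-\tilde w_k)$, we have
$$
z_{k+2}-z_k=\tilde w_{k+2}-\tilde w_k+\tfrac\tau2\Delta_h(\tilde w_{k+2}-2\tilde w_{k+1}+\tilde w_k).
$$
Even shifts thus cancel the undamped Crank–Nicolson oscillation. Assumption 6 gives $\|D_{2\tau}z\|_{L^p(Q)}\le C\tau$, and (a) follows by the triangle inequality. Moreover, Hölder's inequality gives
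$$
\max_k\|z_k\|_{L^p(\Omega)}\le\sum_k\|z_{k+2}-z_k\|_{L^p(\Omega)}\le C .
$$

**II –** *Condition (b).* Let $\chi$ interpolate $\zeta^2$, and put $\omega:=\chi\diamond D_\eta w$. The grid is invariant under the shift $\eta$, so the argument for (10) gives $\langle D_\eta y,L_\sigma\omega\rangle\le0$. We apply (11) to $D_\eta w$ and use $\tilde\chi D_\eta y\in\mathcal Y_\sigma$ to drop the projection:
$$
\langle\tilde\chi D_\eta y,D_\eta g\rangle\le\langle\chi'D_\eta y,D_\eta z\rangle .
$$
Now $|\tilde\chi-\zeta^2|+\tau|\chi'|\le C\tau(\zeta+\tau)$. Therefore
$$
\langle\zeta^2D_\eta y,D_\eta g\rangle\le C\int_Q(\zeta+\tau)|D_\eta y|\,\big(\tau|D_\eta g|+|D_\eta z|\big).
$$
Together with (a) and $\tau\le\eta$, this gives (b).

**III –** *Condition (c) and conclusion.* Let $\eta=n\tau$ and $t\in I'\cap(t_{k-1},t_k)$. Let $\chi$ equal one at $t_k,\dots,t_{k+n-1}$ and zero at the other nodes. Testing the state equation with $\chi\diamond w$ and using (11), we get
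$$
-\alpha\,\nu((t,t+\eta])=\int_I\tilde\chi\,(y,g)\,dt'+D_\eta m(t).
$$
This implies (c).

We use Lemma 4 with $\eta=2\tau$ on an interval slightly larger than $I'$. It yields $2\tau\sum_{t_k\in I'}\nu_k^2\le C\tau^{sq}$. The bound on the number of active levels follows from the Cauchy–Schwarz inequality. ∎

**Remark 7.** In the setting of Theorem 2, part 1, let $y_d\in X^{2/q}$ and suppose that the solution of $(P)$ satisfies $\nu(I_c)>0$. Suppose also that $\bar u_\sigma\overset*\rightharpoonup\bar u$, which is [9, Theorem 2] for domains of class $C^{1,1}$. Then $\liminf\sum_{t_k\in I'}\nu_k\ge\nu(I')>0$ for a suitable $I'$. Hence a fixed fraction of *all* time levels is active on fine grids. For such data the variational discretization saves at most a constant factor in active levels over the scheme of [3], which has $T/\tau$ time intervals in total.

## 4 Examples

Both constructions concentrate a smooth control into about $N$ pulses. This adds a sawtooth of height about $1/N$ to the state. For $q<2$ the function $\phi$ is steep near zero, and the desired state has to follow the sawtooth only on a fraction of $\Omega$ of order $N^{q-2}$.

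### 4.1 The Continuous Problem

Let $1/q<s<2/q$. Call a nonnegative function *flat* if all its positive powers are smooth. The standard bump function is flat, and so are products of flat functions. All derivatives of any positive power of a flat function vanish at its zeros.

We call $(u,w)$ a *model pair* if

- $u$ is flat, $w\in W$, and both have compact support in $Q_c$;
- $-\alpha\le w\le0$, and $w=-\alpha$ on $\operatorname{supp}u$;
- $Y(u,w):=Su-\psi(Lw)$ belongs to $X^s$.

By (3), $(0,u)$ then solves $(P)$ for $y_d=Y(u,w)$.

Since $p-1\ge2/q$, the derivative $\psi'$ is locally Hölder continuous with exponent $2/q-1$. It is constant if $q=2$. Thus $\psi(Lw)\in X^s$ for smooth $w$, and model pairs with $u\neq0$ exist.

**Lemma 8.** *Let $(u,w)$ be a model pair, $sq-1<\kappa<1$ and $\varepsilon_0>0$. There is a model pair $(\hat u,\hat w)$ with $\operatorname{supp}\hat u\subset\operatorname{supp}u$ and*
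$$
\|S\hat u-Su\|_{L^q(Q)}+\|Y(\hat u,\hat w)-Y(u,w)\|_{X^s}\le\varepsilon_0,
$$
*such that the time projection of $\operatorname{supp}\hat u$ is covered by intervals $J_i$ with $\sum_i|J_i|^\kappa\le\varepsilon_0$.*

*Proof.* Choose $\gamma,\kappa'$ with $sq<\gamma<1+\kappa'<1+\kappa$. The norm of $X^s$ is dominated by the Nikolskii norm given by
$$
\|f\|_*^q:=\|f\|^q_{L^q(Q)}+\sup_{0<\eta<T/2}\eta^{-\gamma}\|D^2_\eta f\|^q_{L^q(\Omega\times(0,T-2\eta))}.
$$
We will choose a small $\varepsilon>0$, then a large integer $N$, and then a small $\ell>0$.

**I –** *Pulses in time.* Let $\rho_0$ be flat with support in $(0,1)$ and integral one. Put
$$
\lambda:=N^{-1/\kappa'},\qquad\rho(t):=\frac1{N\lambda}\sum_{i\in\mathbb Z}\rho_0\Big(\frac{t-i/N}\lambda\Big).
$$
The intervals $J_i=[i/N,i/N+\lambda]$ that meet $I$ satisfy $\sum|J_i|^\kappa\le CN^{1-\kappa/\kappa'}\to0$. Let $R$ and $R_1$ be the $1/N$-periodic functions of mean zero with $R'=\rho-1$ and $R_1'=R$. Then $|R|\le1/N$ and $|R_1|\le1/N^2$.

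**II –** *A cell in space.* Let $\theta:=N^{q-2}/8$. Split $[0,1]$ into consecutive intervals $Z_0,Z_1,Z_2,Z_3$ of lengths $\theta,\ \frac12-\theta,\ \frac12-\theta,\ \theta$. Write
$$
(\varepsilon+a)^{q-1}-(\varepsilon-a)^{q-1}=a\,b(a),
$$
where $b$ is smooth and positive on $[-\varepsilon/2,\varepsilon/2]$. For $N\ge2/\varepsilon$ define
$$
E(\xi,t):=\begin{cases}0,&\xi\in Z_0,\\R(t)-\varepsilon,&\xi\in Z_1,\\R(t)+\varepsilon,&\xi\in Z_2,\\-\psi\big(\theta^{-1}(\tfrac12-\theta)R(t)\,b(R(t))\big),&\xi\in Z_3.\end{cases}
$$
Then $\phi(E)$ is smooth in $t$, and $\int_0^1\phi(E)\,d\xi=0$.

Let $K$ solve $-\partial_\xi^2K=\phi(E)$ with $K=\partial_\xi K=0$ at $\xi=0$. Then $K=0$ on $Z_0$ and $\partial_\xi K=0$ at $\xi=1$. We extend $E$ and $K$ evenly and $2$-periodically in $\xi$. The extension of $K$ is of class $C^{1,1}$ in $\xi$.

For large $N$ we have $K\ge0$. Indeed, $K$ is nondecreasing on $[0,\frac12]$, with $K(\frac12,t)\ge c_\varepsilon>0$. On $Z_2$ the derivative $\partial_\xi K$ decreases to $-(\frac12-\theta)Rb(R)$, and on $Z_3$ it returns linearly to zero. So $\partial_\xi K\ge-C_\varepsilon/N$ on $[\frac12,1]$.

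**III –** *The new pair.* Let $\omega$ be flat and $2$-periodic, with mean one and support in $[-\theta,\theta]+2\mathbb Z$. With $x_1$ the first coordinate of $x$, put
$$
\hat u:=u\,\rho(t)\,\omega(x_1/\ell),\qquad\hat w:=w+\ell^2u^{q-1}K(x_1/\ell,t).
$$
Then $\hat u$ is flat and $\hat w=-\alpha$ on $\operatorname{supp}\hat u$. For small $\ell$ we also have $-\alpha\le\hat w\le0$.

With $E_\ell:=E(x_1/\ell,t)$,
$$
L\hat w=Lw+\phi(uE_\ell)+\ell\varrho_\ell .
$$
The functions $\phi(uE_\ell)=u^{q-1}\phi(E_\ell)$ and $\varrho_\ell$ vanish where $u=0$. They and their first two time derivatives are bounded uniformly in $\ell\le1$. On the open set $\{u>0\}$ we have $Lw=0$. Hence $Y(\hat u,\hat w)-Y(u,w)=A_1+A_2+A_3+A_4$, where
$$
\begin{aligned}A_1&=u(R-E_\ell),&A_2&=S(u\rho)-Su-uR,\\A_3&=S\hat u-S(u\rho),&A_4&=uE_\ell-\psi\big(\phi(uE_\ell)+\ell\varrho_\ell\big).\end{aligned}
$$
Also $S\hat u-Su=uR+A_2+A_3$. It remains to make each $\|A_i\|_*$ small.

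**IV –** *The main term.* Where $x_1/\ell$ lies in a copy of $Z_1\cup Z_2$, we have $A_1=\pm\varepsilon u$. The remaining points $x\in\Omega$ form a set of measure at most $C\theta$. Since $(N\theta)^{1-p}=8^{p-1}/N$, at these points
$$
A_1=N^{-1}F,\qquad F=u\,\Theta(NR).
$$
Here $\Theta(a)=a$ for $Z_0$, and $\Theta(a)=a+\psi(a)\big[(4-8\theta)\,b(a/N)\big]^{p-1}$ for $Z_3$. On $[-1,1]$, both $\Theta$ and $\Theta'$ are bounded and $\Theta'$ is $(2/q-1)$-Hölder, uniformly in $N$.

We have $|(NR)'|\le C/\lambda$ and $|(NR)''|\le C/\lambda^2$, so
$$
|D_\eta^2F|\le C_\varepsilon\min(1,\eta/\lambda)^{2/q}.
$$
If $[t,t+2\eta]$ meets no $J_i$, then $NR$ is affine there with slope $-N$, and $|D^2_\eta F(t)|\le C_\varepsilon\min(1,N\eta)^{2/q}$. The other times $t$ have measure at most $CN(\lambda+\eta)$. Since $1<\gamma<2$ and $N\lambda\le1$,
$$
\int|D_\eta^2F|^qdt\le C_\varepsilon\big[N(\lambda+\eta)\min(1,\eta/\lambda)^2+\min(1,N\eta)^2\big]\le C_\varepsilon N\lambda\,(\eta/\lambda)^\gamma .
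$$
Thus, uniformly in $\ell\le1$,
$$
\|A_1\|_*^q\le C\varepsilon^q+C_\varepsilon\theta N^{1-q}\lambda^{1-\gamma}\le C\varepsilon^q+C_\varepsilon N^{-1+(\gamma-1)/\kappa'}.
$$
The last exponent is negative.

**V –** *The remaining terms.* With $L^*=\partial_t-\Delta$, two applications of the product rule give
$$
A_2=-R_1L^*u+S\big(R_1(L^*)^2u\big).
$$
On smooth functions vanishing near $t=0$, the operator $S$ commutes with $\partial_t$. It maps $L^2(Q)$ boundedly into $H^1(I;L^2(\Omega))$. So the second summand is $O(1/N)$ in $H^2(I;L^2(\Omega))$.

The first summand $f$ satisfies $|f|+|\partial_tf|\le C/N$ and $\|\partial_t^2f\|_{L^1(Q)}\le C$. Hence $\|D^2_\eta f\|_q^q\le C(\eta/N)^{q-1}\eta^2$. Altogether $\|A_2\|_*\to0$ as $N\to\infty$.

Now fix $\varepsilon$ and $N$. The function $\omega(x_1/\ell)-1$ is the $x_1$-derivative of a function of size $O(\ell)$. Therefore $\hat u-u\rho=O(\ell)$ in $H^2(I;H^{-1}(\Omega))$, and $A_3=O(\ell)$ in $H^2(I;L^2(\Omega))$.

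Finally, the regularity of $\psi$ gives $|A_4|\le C\ell$ and $|D^2_\eta A_4|\le C\min(\ell,\eta^{2/q})$. Since $\gamma<2$, we get $\|A_4\|_*\to0$ as $\ell\to0$. ∎

*Proof of Theorem 1, part 2.* Start from a model pair $(u_1,w_1)$ with $u_1\ne0$. Apply Lemma 8 repeatedly, with exponents $\kappa_n\downarrow sq-1$ and with tolerances whose sum is less than $\|Su_1\|_{L^q(Q)}$. Then $Y(u_n,w_n)\to y_d$ in $X^s$, and $Su_n\to y\ne0$ in $L^q(Q)$.

It follows that $Lw_n\to\phi(y-y_d)$ in $L^p(Q)$. So $w_n\to w$ in $W$ and uniformly on $\bar\Omega_c\times\bar I$. The masses $\|u_n\|_{\mathcal M}=-\alpha^{-1}\int_QSu_n\,Lw_n$ are bounded. Hence a subsequence converges weakly-$*$ to a measure $u\ge0$, and $Su=y$ by (2).

In the limit, $|w|\le\alpha$ on $\bar Q_c$, $w(0)=0$ on $\bar\Omega_c$, and $\int(w+\alpha)\,du=0$. Thus $(0,u)$ solves $(P)$ for $y_d$, and $u\neq0$.

The support of $u$ lies in every $\operatorname{supp}u_n$. The coverings from Lemma 8 show that its time projection has dimension at most $sq-1$. Part 1 gives equality. ∎

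### 4.2 The Discrete Problem

Let $1/q<s\le2/q$ and $\tau\le1$. Put
$$
N:=\lceil\tau^{1-sq}\rceil\le2/\tau,\qquad\theta_0:=N^{q-2}/2,\qquad\theta_\pm:=(1-\theta_0)/2 .
$$
We first solve a scalar problem, which will be used at each point of $\Omega$.

**Lemma 9.** *Let $\Lambda>0$, $y_1,\dots,y_{N_\tau}\in\mathbb R$ and $y^0,g^0\in W^{2,\infty}(I)$ satisfy*
$$
\|y^0\|_{W^{2,\infty}}+\|g^0\|_{W^{2,\infty}}^{p-1}+N\max_k|y_k-y^0(t_k)|+\sum_k|y_{k+1}-y_k|\le\Lambda.\tag{12}
$$
*Then there are $f_+,f_-,f_0\in W^{s,q}(I)$ such that, with sums over $i\in\{+,-,0\}$,*
$$
\sum_i\theta_i\|f_i\|^q_{W^{s,q}}\le C\Lambda^q,\qquad\sum_i\frac{\theta_i}\tau\int_{I_k}\phi(y_k-f_i)\,dt=g^0(t_k)\quad\text{for all }k .
$$
*They depend continuously on $\Lambda$, $(y_k)$, $y^0$ and $g^0$.*

*Proof.* By homogeneity we may take $\Lambda=1$. Put
$$
r_\pm:=\psi\big(g^0/(1-\theta_0)\pm5\big),\qquad f_\pm:=y^0-r_\pm .
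$$
Then $|r_\pm|\ge3$ and $\|f_\pm\|_{W^{2,\infty}}\le C$. The function $\Phi(a,t):=\sum_\pm\theta_\pm\phi(a+r_\pm(t))$ is uniformly Lipschitz on $[-2,2]\times\bar I$, and $\Phi(0,\cdot)=g^0$. So the defects
$$
\gamma_k:=g^0(t_k)-\frac1\tau\int_{I_k}\Phi\big(y_k-y^0(t),t\big)\,dt
$$
satisfy $|\gamma_k|\le C/N$ and $\sum_k|\gamma_{k+1}-\gamma_k|\le C$.

The numbers $\gamma_k/\theta_0$ lie in $[-CN^{1-q},CN^{1-q}]$, where $\psi$ has Lipschitz constant $CN^{q-2}$. Hence the numbers $c_k:=\psi(\gamma_k/\theta_0)$ satisfy the same two bounds as the $\gamma_k$. Put $b_k:=y_k-c_k$, $a_1:=0$, and $a_k:=b_{k-1}-b_k$ for $k\ge2$. Then $|a_k|\le C/N$ and $\sum_k|a_k|\le C$.

Fix smooth functions $B_1,B_2:[0,1]\to[0,1]$. Let $B_1=1$ near $0$ and $B_1=0$ on $[\frac12,1]$. Let $B_2$ have support in $(\frac12,1)$ and equal one on an interval of length $\frac14$. Define
$$
f_0(t_{k-1}+\tau\xi):=b_k+a_kB_1(\xi)-\mu_kB_2(\xi),\qquad0\le\xi\le1 .
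$$
This function is smooth across the nodes. The required identity holds if
$$
\int_0^1\big[\phi(c_k-a_kB_1+\mu_kB_2)-\phi(c_k)\big]\,d\xi=0 .
$$
The left hand side increases strictly from $-\infty$ to $\infty$ as a function of $\mu_k$. So there is a unique root, and it depends continuously on $a_k$ and $c_k$.

We claim that $|\mu_k|\le C|a_k|$. If $a_k=0$, then $\mu_k=0$. Otherwise we may assume $a_k>0$ by symmetry. Put $P:=(|c_k|+a_k)^{q-2}a_k$. By (6), the integral over $(0,\frac12)$ lies in $[-CP,0]$. The integral over $(\frac12,1)$ vanishes for $\mu_k=0$, and it is at least $cM^{q-1}P$ for $\mu_k=Ma_k$ with $M\ge1$. This proves the claim.

The function $F:=f_0-y^0$ now satisfies
$$
\|F\|_{L^\infty}+\tau^2\|F''\|_{L^\infty}\le C/N,\qquad\|F'\|_{L^1}+\tau\|F''\|_{L^1}\le C .
$$
Interpolating between $L^\infty$ and $L^1$, we get
$$
\|D^2_\eta F\|_{L^q(0,T-2\eta)}^q\le CN^{1-q}\tau\min\big(\eta/\tau,(\eta/\tau)^{2q}\big).
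$$
We integrate against $\eta^{-1-sq}d\eta$, which converges since $1<sq<2q$. As $B^s_{q,q}\subset W^{s,q}$ for $q\le2$,
$$
\theta_0\|f_0\|^q_{W^{s,q}}\le C+CN^{-1}\tau^{1-sq}\le C .\qquad∎
$$

*Proof of Theorem 2, part 2.*

**I –** *Control and adjoint.* Choose $\rho\in C_c^\infty(\Omega_c)$ with $\rho\ge0$ and $\int\rho=1$. Let $F^0\in C^\infty(\mathbb R)$ be nondecreasing from $0$ to $1$, with $\operatorname{supp}(F^0)'\subset I'$. Put
$$
F_k:=\frac{\lfloor NF^0(t_k)\rfloor}N,\qquad u_\sigma:=\sum_{j,k}(F_{k+1}-F_k)\,(\rho,e_{x_j})\,\delta_{x_j}\otimes\delta_{t_k}.
$$
On fine grids, $u_\sigma$ is a nonnegative control of norm one. It has at most $N$ active levels, all in $I'$.

Choose $\omega\in C_c^\infty(\Omega_c)$ with $0\le\omega\le1$ and $\omega=1$ near $\operatorname{supp}\rho$, and let $\omega_h$ be its nodal interpolant. Let $w_\sigma\in\mathcal W_\sigma$ interpolate $-\alpha\,\omega\otimes\zeta_0$, with $\zeta_0$ from Section 2.2. Then $|w_\sigma|\le\alpha$ and $w_\sigma(0)=0$, and on fine grids $w_\sigma=-\alpha$ on $\operatorname{supp}u_\sigma$.

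Interpolation and inverse estimates on quasi-uniform meshes give
$$
\|\Delta_hP_h\rho\|_{L^2(\Omega)}\le C,\qquad|(\Delta_h\omega_h,v_h)|\le C\|v_h\|_{L^1(\Omega)}\quad\text{for }v_h\in Y_h .
$$
By the Hahn–Banach theorem, $\Delta_h\omega_h=P_h\varpi$ for some $\varpi$ with $\|\varpi\|_{L^\infty}\le C$. Hence $L_\sigma w_\sigma=P_hg^0(t_k)$ on $I_k$, where
$$
g^0(t):=\alpha\,\omega_h\frac{\zeta_0(t)-\zeta_0(t-\tau)}\tau+\alpha\,\varpi\frac{\zeta_0(t)+\zeta_0(t-\tau)}2 .
$$
This function is bounded in $W^{2,\infty}(I)$ uniformly in $x$ and $\sigma$.

**II –** *The state.* For a real sequence $V$ vanishing for $k\le0$, let $Y_k=Y_k[V]$ solve $Y_0=0$ and
$$
Y_{k+1}-Y_k-\tfrac\tau2\Delta_h(Y_k+Y_{k+1})=(V_{k+1}-V_k)P_h\rho,\qquad0\le k<N_\tau .
$$
The state $y_\sigma$ of $(0,u_\sigma)$ has the value $y_k=Y_k[F]$ on $I_k$.

The sequence $r_k:=Y_k-V_kP_h\rho$ solves the same recursion with right hand side $\frac\tau2(V_k+V_{k+1})\Delta_hP_h\rho$. Testing with $r_{k+1}-r_k$ and summing gives $\sum_k\|r_{k+1}-r_k\|^2_{L^2(\Omega)}\le C\tau\max_k|V_k|^2$. Therefore
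$$
\Big\|\max_k|Y_k|\Big\|_{L^2(\Omega)}\le C\max_k|V_k|,\qquad\Big\|\sum_k|Y_{k+1}-Y_k|\Big\|_{L^2(\Omega)}\le C\sum_k|V_{k+1}-V_k|.\tag{13}
$$

For $t\in\bar I$ define $y^0(t):=Y_{N_\tau}\big[(F^0(t-T+t_k))_k\big]$. By (13), $y^0$ and its first three time derivatives are bounded in $L^2(\Omega)$. Hence $y^0$ is bounded in $L^2(\Omega;W^{2,\infty}(I))$.

The recursion is autonomous, so $y^0(t_n)=Y_n[(F^0(t_k))_k]$. Moreover $|F_k-F^0(t_k)|\le1/N$. By (13), condition (12) therefore holds at almost every $x$ with a number $\Lambda(x)>0$ such that $\|\Lambda\|_{L^2(\Omega)}\le C$. Let $f_i(x,\cdot)$ be the functions from Lemma 9. They are measurable in $x$.

**III –** *The desired state.* Consider the finitely many integrable functions
$$
x\mapsto\|f_i(x,\cdot)\|^q_{W^{s,q}},\qquad x\mapsto e_{x_j}(x)\int_{I_k}\phi\big(y_k(x)-f_i(x,t)\big)\,dt .
$$
By Lyapunov's convexity theorem, there is a measurable partition $\Omega=\Omega_+\cup\Omega_-\cup\Omega_0$ that splits the integral of each of them in the proportions $\theta_+,\theta_-,\theta_0$. Put $y_d:=f_i$ on $\Omega_i\times I$. Lemma 9 gives
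$$
\|y_d\|_{X^s}^q\le C\int_\Omega\Lambda^q\,dx\le C,\qquad P_\sigma\phi(y_\sigma-y_d)=L_\sigma w_\sigma .
$$
Thus $(0,u_\sigma)$ and $w_\sigma$ satisfy the discrete optimality conditions, and $\bar u_\sigma=u_\sigma$. ∎

The exponent $sq-1$ is therefore optimal for both $(P)$ and $(P_\sigma)$ in the scale $X^s$. Our desired states are rough in space, and we do not know whether smoothness in space lowers the threshold $2/q$. The discrete lower bound relies on the shift invariance of the time grid, so non-equidistant grids are not covered.
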